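\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}{\begin{trivlist}\item[]{\sc Proof.}}{\hfill$\square$\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How much does roll-call power depend on the\\ distribution of the votes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a simple game with exchangeable votes, the probability of being pivotal in a roll-call is the
Shapley-Shubik index. With more than two voting options, or without monotonicity, it depends on the
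distribution of the votes. We bound this dependence independently of the number of voters. For monotonic
$(j,k)$ games and exchangeable votes, a voter's roll-call index differs from her classical index, computed
with the two extreme options only, by at most the probability of an intermediate vote. This is best
possible. For monotonic games and i.i.d.\ votes that take both extreme values with positive probability,
the whole power vector is locally Lipschitz in the Euclidean norm. We determine the worst-case local
constant within a factor of $4$ and show that for $j\ge 3$ no $\ell^s$-norm with $s<2$ admits such a bound.
For arbitrary games and i.i.d.\ votes with full support we find the optimal bound for a single voter in
terms of Hilbert's projective distance.
\end{abstract}

\section{Introduction}

Suppose that two referees each return a negative, a neutral, or a positive report. The editor accepts the
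paper unless the first report is negative and the second one fails to be positive. The reports arrive in
random order, and we ask whose report settles the matter. If neutral reports never occur, each referee does
so with probability $\frac12$. If the reports are independent and identically distributed (i.i.d.) and are
neutral with probability $\alpha$, the first referee does so with probability $\frac12+\frac\alpha2$.

Now take a parliament of $600$ members, each of whom abstains independently with probability $1\%$. Almost
every ballot contains an abstention, so abstentions cannot be dismissed as a rare event. Moreover, large
assemblies have sharp thresholds: a small change in voting behaviour can move nearly all the power from one
chamber to another, see Example~\ref{ex_chambers}. Does a power index that was computed without abstentions
still tell us anything?

Both situations are instances of the roll-call model. The voters are called in uniformly random order, and
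a voter is \emph{pivotal} if her vote is the one that fixes the outcome. For simple games the probability of
this event is the index of Shapley and Shubik \cite{ss}, whatever the bias of the voters. For i.i.d.\ votes
this was stated in \cite{ms} and proved in \cite{fm96}. Hu \cite[Proposition 4]{hu} extended it to
exchangeable votes, combinatorial proofs were given in \cite{kurz} and, for unbiased votes, in \cite{bf},
and Kurz and Napel \cite{kn} showed that exchangeability is also necessary.

The model was carried over to games with abstention in \cite{fm97} and to monotonic games with $j$ input and
$k$ output levels in \cite{freixas}. Kurz \cite{kurz} extended it to arbitrary games by crediting each voter
with the uncertainty that her vote removes. In these settings the invariance is lost, see the examples in
\cite[Section 4]{kurz} and \cite[Proposition 3.3]{kmt20}. Accordingly, Friedman and Parker \cite{fp} condition
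the index on the abstention probability, and \cite{kmt19} obtains a whole family of indices by varying the
distribution. We ask how far apart these indices can be. We are not aware of an earlier non-trivial bound
that holds for all games and any number $n$ of voters. The obvious coupling of two distributions loses a
factor of $n$.

The answer has three parts.
\begin{itemize}
\item For monotonic games and exchangeable votes, intermediate votes change the power of a voter by at most
the probability $\alpha$ that \emph{she herself} casts one, although the rule may react to the intermediate
votes of everybody (Theorem~\ref{thm_main}). The bound is sharp. The case $\alpha=0$ is the theorem of Hu
and Kurz.
\item For monotonic games and i.i.d.\ votes with the two extreme probabilities bounded away from zero, even
the Euclidean norm of the change of the whole power vector is $O(\alpha)$, uniformly in $n$.
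Theorem~\ref{thm_euclid} compares any two such distributions. Theorem~\ref{thm_lower} shows that this estimate
is locally optimal within a factor of $4$, and that the exponent $2$ cannot be lowered.
\item For arbitrary games and i.i.d.\ votes with full support, the power of a voter changes by at most
$1-e^{-d}$, where $d$ is the projective distance of the two distributions (Theorem~\ref{thm_general}). This is
sharp for every $d$, and the Euclidean estimate has no analogue here.
\end{itemize}

Several of the tools are borrowed. Random calling times go back to Owen's multilinear extension \cite{owen},
and our extremal examples are in the spirit of oceanic games \cite{oceanic}. Lemma~\ref{lem_derivative} is a
relative of the Margulis-Russo formula \cite{russo}. Bounding influences through the second moment of a stopped
sum is an idea from the analysis of Boolean functions, cf.~\cite{os}.

Section~\ref{sec_prelim} fixes the notation and introduces a family of test games. The comparison with the
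classical index is proved in Section~\ref{sec_main}. Section~\ref{sec_euclid} treats the whole power vector and
Section~\ref{sec_general} the non-monotonic case. Open questions are collected in Section~\ref{sec_conclusion}.

\section{Preliminaries}
\label{sec_prelim}

Let $N=\{1,\dots,n\}$, $J=\{1,\dots,j\}$, and $K=\{0,\dots,k-1\}$ with $j,k\ge2$. The votes $1$ and $j$ are
called \emph{extreme}, all others \emph{intermediate}.

\begin{Definition}
A \emph{$(j,k)$ game} is a non-constant mapping $v\colon J^n\to K$. It is a \emph{$(j,k)$ simple game} if it
is weakly increasing in every coordinate, $v(1,\dots,1)=0$, and $v(j,\dots,j)=k-1$. In this case we put
$\tilde v(S)=v(x)/(k-1)$ for $S\subseteq N$, where $x_l=j$ for $l\in S$ and $x_l=1$ otherwise, and
\[
\Sh_i(\tilde v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-1-|S|)!}{n!}
\bigl(\tilde v(S\cup\{i\})-\tilde v(S)\bigr).
\]
\end{Definition}

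For $k=2$ this is the classical Shapley-Shubik index of the rule with only the extreme votes allowed.

A \emph{state} of a roll-call is a vector $\xi\in(J\cup\{*\})^n$, where $*$ marks the players who have not yet
been called. Let $O(\xi)$ be the set of values of $v$ on the completions of $\xi$. Let $\overline\xi$ and
$\underline\xi$ be the completions in which every $*$ is replaced by $j$ and by $1$, respectively.

\begin{Definition}
Let the vote vector $x$ have distribution $P$ on $J^n$, and let the players be called in an independent,
uniformly random order. For a $(j,k)$ game $v$ we denote by $\varphi^P_i(v)$ the expected decrease of
\[
u(\xi)=\frac{|O(\xi)|-1}{|\operatorname{im}(v)|-1}
\]
caused by the vote of player $i$. For a $(j,k)$ simple game we define $\Phi^P_i(v)$ in the same way from
$\hat u(\xi)=\bigl(v(\overline\xi)-v(\underline\xi)\bigr)/(k-1)$.
\end{Definition}

Both $u$ and $\hat u$ decrease weakly from $1$ to $0$ during a roll-call. For uniform $P$, $\varphi^P$ is the
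influence measure of \cite{kurz} and $\Phi^P$ is the index of \cite{freixas} with equally spaced outputs. They
agree on the surjective, monotonic, output-rough games of \cite{kurz}. For $(j,2)$ simple games both are the
probability of being pivotal.

The vectors $\Phi^P(v)$ and $\Sh(\tilde v)$ are the means of the corresponding vectors of the $k-1$ games
$\one\{v\ge h\}$, $1\le h\le k-1$. So it suffices to prove upper bounds on their differences for $k=2$.

\begin{Definition}
A distribution $P$ is \emph{anonymous} (or exchangeable) if it is invariant under permutations of the players.
Its \emph{intermediate rate} is $\alpha=P(1<x_1<j)$. If the votes are i.i.d.\ with distribution $p$ on $J$, we
write $\varphi^p$ and $\Phi^p$, and we call $z=(z_2,\dots,z_j)$ with $z_b=\sum_{a\ge b}p_a$ the \emph{tail vector}
of $p$. The \emph{projective distance} \cite{birkhoff} of two positive vectors is
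\[
d(y,y')=\ln\max_a\frac{y_a'}{y_a}-\ln\min_a\frac{y_a'}{y_a}.
\]
\end{Definition}

If $p_j=1$, then $\Phi^p(v)=\Sh(\tilde v)$ by definition. When convenient, we generate the order by calling
player $l$ at time $U_l$, where $U_1,\dots,U_n$ are independent and uniform on $[0,1]$.

Our lower bounds for monotonic games mostly come from one family.

\begin{Lemma}
\label{lem_test}
Fix $b,c\in\{2,\dots,j\}$, $\beta,\gamma\in(0,1)$, and $1\le\kappa\le m$. Partition the players into sets $A,B,C$
with $|A|=m$ and $|B|=|C|=M$. Let $v_M$ be the $(j,2)$ simple game with $v_M(x)=1$ iff
\[
\#\{l\in C:x_l\ge c\}\ge\gamma M\quad\text{or}\quad
\Bigl(\#\{l\in B:x_l\ge b\}\ge\beta M\ \text{ and }\ \#\{l\in A:x_l\ge2\}\ge\kappa\Bigr).
\]
Let $p_j>0$, $t_B=\beta/z_b$, and $t_C=\gamma/z_c$. If $t_B\le t_C<1$, then every $i\in A$ satisfies
\[
\lim_{M\to\infty}\Phi^p_i(v_M)=\frac{G(z_2t_C)-G(z_2t_B)}{m},
\qquad\text{where }G(w)=\Prob\bigl(\operatorname{Bin}(m,w)\ge\kappa\bigr).
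\]
\end{Lemma}
\begin{Proof}
Let $T_A,T_B,T_C$ be the times at which the three quotas are reached, with value $\infty$ if this never happens.
By the law of large numbers, $T_B\to t_B$ and $T_C\to t_C$ in probability. If $T_C<\infty$, the pivot is called at
time $\min\{T_C,\max\{T_A,T_B\}\}$, so she belongs to $A$ iff $T_B<T_A<T_C$. Finally,
$\Prob(T_A\le t)=G(z_2t)$ is continuous on $[0,1]$, and the members of $A$ are equivalent.
\end{Proof}

\section{The main result}
\label{sec_main}

We first fix the sequence $y\in J^n$ of the votes in the order in which they are announced. The lower and upper
completions of the states form a chain $y^0\le y^1\le\dots\le y^{2n}$, where
\[
y^l=(y_1,\dots,y_l,1,\dots,1),\qquad y^{2n-l}=(y_1,\dots,y_l,j,\dots,j)\qquad(0\le l\le n).
\]
Let $\chi_a(y)$ be the number of entries of $y$ that equal $a$, and put $c_a(r)=\chi_a(y^r)$. \emph{Step} $r$, for
$1\le r\le 2n$, leads from $y^{r-1}$ to $y^r$. It can only change the entry in position $\min\{r,2n+1-r\}$.
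Let $Q_r$ be the multiset of the other $n-1$ entries.

We compare multisets by comparing their sorted vectors coordinatewise. For $r<n$ the multiset $Q_{r+1}$ arises
from $Q_r$ by raising an entry $1$ to $y_r$. Next, $Q_{n+1}=Q_n$. For $r>n$ it arises by raising an entry to $j$.
Hence $Q_1\le\dots\le Q_{2n}$. For $0\le s\le n-1$ let $E_s$ consist of $s$ entries $j$ and $n-1-s$ entries $1$.

\begin{Lemma}
\label{lem_key}
Let $F_a(Q)\in[0,1]$ be given for all $a\in J$ and all multisets $Q$ of $n-1$ elements of $J$, and let it be
weakly increasing in $a$ and in $Q$. Then
\[
D=\sum_{r=1}^{2n}\sum_{a\in J}\bigl(c_a(r)-c_a(r-1)\bigr)F_a(Q_r)-\sum_{s=0}^{n-1}\bigl(F_j(E_s)-F_1(E_s)\bigr)
\]
satisfies $|D|\le\sum_{1<a<j}\chi_a(y)$.
\end{Lemma}
\begin{Proof}
Since $D$ is linear in $F=\int_0^1\one\{F>\theta\}\,d\theta$, we may assume that $F$ is $\{0,1\}$-valued. Let
$\rho_a$ be the number of steps $r$ with $F_a(Q_r)=0$. These are the first $\rho_a$ steps, and
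$\rho_1\ge\dots\ge\rho_j$. Likewise there is an $e_a\in\{0,\dots,n\}$ such that $F_a(E_s)=0$ iff $s<e_a$. The sums
over $r$ telescope, so
\begin{equation}
\label{eq_D}
\begin{aligned}
D&=n-\sum_{a\in J}c_a(\rho_a)-(e_1-e_j)\\
 &=\bigl[n-c_1(\rho_1)-e_1\bigr]+\bigl[e_j-c_j(\rho_j)\bigr]-\sum_{1<a<j}c_a(\rho_a).
\end{aligned}
\end{equation}
We claim that for all $a\in J$
\begin{equation}
\label{eq_sandwich}
c_j(\rho_a)\le e_a\le n-c_1(\rho_a).
\end{equation}
Write $\rho=\rho_a$. The first inequality is trivial if $c_j(\rho)=0$. Otherwise $\rho\ge1$, and $Q_\rho$ has at
least $c_j(\rho)-1$ entries $j$. Thus $E_{c_j(\rho)-1}\le Q_\rho$, so $F_a(E_{c_j(\rho)-1})=0$ and $e_a\ge c_j(\rho)$.
The second inequality is trivial if $c_1(\rho)=0$. Otherwise $\rho<2n$, and $Q_{\rho+1}$, which is $y^\rho$ with
one entry deleted, has at least $c_1(\rho)-1$ entries $1$. Thus $Q_{\rho+1}\le E_{n-c_1(\rho)}$, so
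$F_a(E_{n-c_1(\rho)})=1$ and $e_a\le n-c_1(\rho)$.

By (\ref{eq_sandwich}) the two brackets in (\ref{eq_D}) are non-negative, and they are at most
$\sum_{1<a<j}c_a(\rho_1)$ and $\sum_{1<a<j}c_a(\rho_j)$, respectively. Therefore
\[
-\sum_{1<a<j}c_a(\rho_a)\le D\le\sum_{1<a<j}\bigl(c_a(\rho_1)+c_a(\rho_j)-c_a(\rho_a)\bigr).
\]
For $1<a<j$ the sequence $c_a(r)$ increases weakly up to $c_a(n)=\chi_a(y)$ and then decreases weakly. This gives
the lower bound. As $\rho_j\le\rho_a\le\rho_1$, it also gives $c_a(\rho_a)\ge\min\{c_a(\rho_1),c_a(\rho_j)\}$. So each
summand on the right is at most $\max\{c_a(\rho_1),c_a(\rho_j)\}\le\chi_a(y)$.
\end{Proof}

\begin{Theorem}
\label{thm_main}
Let $v$ be a $(j,k)$ simple game on any number of players, and let $P$ be an anonymous distribution with
intermediate rate $\alpha$. Then for every player $i$
\[
\bigl|\Phi^P_i(v)-\Sh_i(\tilde v)\bigr|\le\alpha.
\]
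\end{Theorem}
\begin{Proof}
We may assume $k=2$. Let $F_a(Q)$ be the mean of $v$ when player $i$ votes $a$ and the entries of $Q$ are assigned
to the other players uniformly at random. Then $F$ is weakly increasing in $a$ and $Q$, and
$n\Sh_i(\tilde v)=\sum_{s=0}^{n-1}(F_j(E_s)-F_1(E_s))$.

As $P$ is anonymous, the sequence $y$ of announced votes is independent of the order of the players. Condition
on $y$. The decrease of $\hat u$ caused by the player in position $l$ is the increase of $v$ in step $l$ plus its
increase in step $2n+1-l$. Player $i$ occupies each position with probability $1/n$, and the other players are
then arranged uniformly. So $n$ times the conditional expected decrease caused by $i$ is the double sum in
Lemma~\ref{lem_key}. Hence
\[
n\,\bigl|\Phi^P_i(v)-\Sh_i(\tilde v)\bigr|=|\E D|\le\E\sum_{1<a<j}\chi_a(y)=n\alpha.
\]
\end{Proof}

For $j=2$ we have $\alpha=0$ and recover \cite[Proposition 4]{hu} for simple games, which is the main theorem of
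\cite{kurz}. For uniform votes the bound is $(j-2)/j$. In particular, the ternary index of \cite{fm97} is always
within $\frac13$ of the classical index of the same rule without abstention.

The theorem cannot be improved in either direction, even for i.i.d.\ votes.

\begin{Proposition}
\label{prop_sharp}
Let $p$ be a distribution on $J$ with $p_j>0$ and intermediate rate $\alpha$. Over all $(j,2)$ simple games and
all players, the supremum of $\Phi^p_i(v)-\Sh_i(\tilde v)$ is $\alpha$ and the infimum is $-\alpha$.
\end{Proposition}
\begin{Proof}
Let $0<t<1$ and note that $z_2-p_j=\alpha$. We apply Lemma~\ref{lem_test} with $m=\kappa=1$, so that $G(w)=w$,
both to $p$ and to the distribution concentrated on $j$.

For $b=2$, $c=j$, and $\beta=\gamma=tp_j$, the player in $A$ has $\Phi^p_i\to t\alpha$ and $\Sh_i\to0$. For $b=j$,
$c=2$, $\beta=tp_j$, and $\gamma=tz_2$, she has $\Phi^p_i\to0$ and $\Sh_i\to t\alpha$. Now let $t\to1$.
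\end{Proof}

No bound of this kind holds for the total amount of power that is moved.

\begin{Example}
\label{ex_chambers}
Let $j=3$ and $p=\left(\frac{1-\alpha}2,\alpha,\frac{1-\alpha}2\right)$. There are two chambers $B$ and $C$ with
$M$ members each. A bill passes iff at least $M/2$ members of $B$ vote $2$ or $3$, and at least
$\left(\frac12-\frac\alpha4\right)M$ members of $C$ vote $3$. By Chebyshev's inequality each of the following
statements holds with probability $1-O(\alpha^{-2}M^{-1})$.
\begin{itemize}
\item Under $p$, chamber $B$ meets its quota and $C$ does not. Then the pivot is in $C$.
\item If everybody votes $3$, then at time $\frac12-\frac\alpha8$ chamber $C$ has met its quota and $B$ has not.
Then the pivot is in $B$.
\end{itemize}
Thus $\|\Phi^p(v)-\Sh(\tilde v)\|_1\to2$ whenever $\alpha\sqrt n\to\infty$.
\end{Example}

\section{The power vector in the Euclidean norm}
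\label{sec_euclid}

Theorem~\ref{thm_main} says little about an assembly of many weak players, and Example~\ref{ex_chambers} rules out
a uniform estimate in the $\ell^1$-norm. We show that the $\ell^2$-norm is the right one. In this section the votes
are i.i.d. A \emph{direction} is a vector $h\in\mathbb R^J$ with $\sum_ah_a=0$, and $\partial_h$ is the derivative
with respect to $p$ along $h$. All quantities that we differentiate are polynomials in $p$.

Acceptance and rejection will be treated separately, as two cases of the following setting. Let $p$ have full
support, let $\emptyset\ne L\subsetneq J$, and put $q=p(L)<1$. Let $X_l(t)=x_l$ if $U_l\le t$ and $x_l\in L$, and let
$X_l(t)=*$ otherwise. Let $f\colon(L\cup\{*\})^n\to\{0,1\}$ satisfy $f(*,\dots,*)=0$ and never decrease when a $*$ is
replaced by an element of $L$. We write $\xi^{l\to a}$ for $\xi$ with entry $l$ replaced by $a$, and put
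\[
D_{l,a}g(\xi)=g(\xi^{l\to a})-g(\xi^{l\to*}),\qquad \Gamma_l(\xi)=\{a\in L:D_{l,a}f(\xi)=1\}.
\]
Let $T$ be the first time with $f(X(T))=1$, or $T=\infty$ if there is none. If $T<\infty$, let $I$ be the player
called at time $T$, and let $\Gamma=\Gamma_I(X(T))$ be the set of votes with which she would have had the same
effect. Finally, put
\[
\psi_i(p)=\Prob(T<\infty,\,I=i),\qquad M_i(t)=1-\frac{\one\{X_i(t)=*\}}{1-qt}.
\]

\begin{Lemma}
\label{lem_derivative}
With $h(\Gamma)=\sum_{a\in\Gamma}h_a$ we have
$\displaystyle\partial_h\psi_i=\E\Bigl[\frac{h(\Gamma)}{p(\Gamma)}\,M_i(T);\,T<\infty\Bigr]$.
\end{Lemma}
\begin{Proof}
Almost surely, the event $\{T<\infty,I=l\}$ occurs iff $x_l\in\Gamma_l(X(U_l))$, and $\Gamma_l$ does not depend on
entry $l$. So for every bounded function $g(t,\xi)$ that does not depend on $\xi_l$,
\begin{equation}
\label{eq_law}
\E\bigl[g(T,X(T));\,T<\infty,\,I=l\bigr]=\int_0^1\E\bigl[p(\Gamma_l(X(t)))\,g(t,X(t))\bigr]\,dt.
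\end{equation}
In particular, $\psi_i=\int_0^1\sum_{a\in L}p_a\,\E[D_{i,a}f(X(t))]\,dt$. The $X_l(t)$ are independent and equal
$b\in L$ with probability $tp_b$. Hence, omitting the argument $X(t)$,
\[
\partial_h\psi_i=\int_0^1\E[h(\Gamma_i)]\,dt
+\sum_{l\ne i}\int_0^1 t\sum_{a,b\in L}p_ah_b\,\E[D_{l,b}D_{i,a}f]\,dt.
\]
For every function $g$ of the state,
\[
t\sum_{a\in L}p_a\,\E[D_{i,a}g(X(t))]=\E[g(X(t))]-\E[g(X(t)^{i\to*})]=\E[g(X(t))\,M_i(t)].
\]
The operators $D_{l,b}$ and $D_{i,a}$ commute, so we can take $g=\sum_bh_bD_{l,b}f=h(\Gamma_l)$ and obtain
\[
\partial_h\psi_i=\int_0^1\E[h(\Gamma_i)]\,dt+\sum_{l\ne i}\int_0^1\E[h(\Gamma_l)\,M_i(t)]\,dt.
\]
By (\ref{eq_law}) these terms are the contributions of $I=i$ and of $I=l$ to the stated expectation. Here we use
that $M_i(T)=1$ if $I=i$.
\end{Proof}

\begin{Lemma}
\label{lem_bessel}
For every bounded random variable $Y$ and every stopping time $S\le1$ of the process $X$,
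\[
\Bigl(\sum_{i\in N}\E[Y M_i(S)]^2\Bigr)^{1/2}\le\sqrt{\frac q{1-q}}\,\sqrt{\E Y^2}.
\]
Moreover, $\E[M_i(T);\,T<\infty]=\E[f(X(1))\,M_i(1)]$.
\end{Lemma}
\begin{Proof}
For $s\le t$ we have $\Prob(X_i(t)=*\mid X_i(s)=*)=(1-qt)/(1-qs)$. So the $M_i$ are independent bounded martingales
on $[0,1]$ with mean $0$ and $\E M_i(1)^2=q/(1-q)$. For a unit vector $w\in\mathbb R^n$ put $Z=\sum_iw_iM_i$. Optional
stopping gives $\E Z(S)^2\le\E Z(1)^2=q/(1-q)$. Now apply the Cauchy-Schwarz inequality to $\E[YZ(S)]$ and
maximize over $w$. The second claim is optional stopping at $\min\{T,1\}$, because $\{T<\infty\}=\{f(X(1))=1\}$ is
known at that time.
\end{Proof}

\begin{Definition}
Let $p_1,p_j>0$ and let $h$ be a direction. For $2\le b\le j$ we put
\[
r_b^+=\frac{\sum_{a\ge b}h_a}{z_b},\qquad r_b^-=-\frac{\sum_{a\ge b}h_a}{1-z_b}.
\]
Furthermore,
\[
\omega^\pm=\max_br_b^\pm-\min_br_b^\pm,\qquad
\sigma^+=\sqrt{\frac{1-p_1}{p_1}},\qquad\sigma^-=\sqrt{\frac{1-p_j}{p_j}}.
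\]
\end{Definition}

So $r^+$ and $r^-$ are the logarithmic derivatives of the upper and the lower tails. Only their oscillations
$\omega^\pm$ matter, and these vanish for $j=2$.

\begin{Lemma}
\label{lem_local}
If $v$ is a $(j,k)$ simple game and $p$ has full support, then
\[
\|\partial_h\Phi^p(v)\|_2\le\tfrac34\,(\sigma^+\omega^++\sigma^-\omega^-).
\]
\end{Lemma}
\begin{Proof}
Again let $k=2$. We use the above setting twice and mark the two cases by superscripts.
\begin{itemize}
\item For acceptance take $L=\{2,\dots,j\}$ and $f(\xi)=v(\underline\xi)$. Then $q/(1-q)=(\sigma^+)^2$. By
monotonicity $\Gamma=\{b,\dots,j\}$ for a random $b\ge2$, so $R^+:=h(\Gamma)/p(\Gamma)$ is one of the numbers $r_b^+$.
\item For rejection take $L=\{1,\dots,j-1\}$ and $f(\xi)=1-v(\overline\xi)$. Then $q/(1-q)=(\sigma^-)^2$ and
$\Gamma=\{1,\dots,b-1\}$ for a random $b\ge2$, so $R^-:=h(\Gamma)/p(\Gamma)$ is one of the numbers $r_b^-$.
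\end{itemize}
We have $\Phi^p_i=\psi_i^++\psi_i^-$. Let $\bar r^\pm$ be the midpoint of $[\min_br^\pm_b,\max_br_b^\pm]$. By
Lemma~\ref{lem_derivative},
\[
\partial_h\Phi^p=V^++V^-+\bar r^+W^++\bar r^-W^-,
\]
where
\[
V_i^\pm=\E\bigl[(R^\pm-\bar r^\pm)M_i^\pm(T^\pm);\,T^\pm<\infty\bigr],\qquad
W_i^\pm=\E\bigl[M_i^\pm(T^\pm);\,T^\pm<\infty\bigr].
\]
Lemma~\ref{lem_bessel} with $S=\min\{T^\pm,1\}$ gives $\|V^\pm\|_2\le\sigma^\pm\omega^\pm/2$. Its second part gives
$W_i^+=\E[v(x)M_i^+(1)]$ and $W_i^-=\E[(1-v(x))M_i^-(1)]$. Since $\E M_i^\pm(1)=0$, the first part with $S=1$ and
$Y=\pm(v(x)-\frac12)$ yields $\|W^\pm\|_2\le\sigma^\pm/2$.

Put $\Delta_{i,b}=\E[v\mid x_i=b]-\E[v\mid x_i=b-1]\ge0$. Then
\[
W_i^+=\E v-\E[v\mid x_i=1]=\sum_{b=2}^jz_b\Delta_{i,b},\qquad
W_i^-=\E[v\mid x_i=j]-\E v=\sum_{b=2}^j(1-z_b)\Delta_{i,b}.
\]
As $r_b^+z_b+r_b^-(1-z_b)=0$, we obtain
\begin{align*}
\bigl|\bar r^+W_i^++\bar r^-W_i^-\bigr|
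&=\Bigl|\sum_b\bigl((\bar r^+-r_b^+)z_b+(\bar r^--r_b^-)(1-z_b)\bigr)\Delta_{i,b}\Bigr|\\
&\le\frac{\omega^+}2W_i^++\frac{\omega^-}2W_i^-.
\end{align*}
So $\|\bar r^+W^++\bar r^-W^-\|_2\le(\sigma^+\omega^++\sigma^-\omega^-)/4$. Adding the bounds for $V^\pm$ finishes
the proof.
\end{Proof}

\begin{Theorem}
\label{thm_euclid}
Let $p,p'$ be distributions on $J$ that give positive probability to $1$ and to $j$, with tail vectors $z,z'$.
Let $\bar\sigma^\pm$ be the larger of the values of $\sigma^\pm$ at $p$ and $p'$. Then every $(j,k)$ simple game $v$,
on any number of players, satisfies
\[
\|\Phi^p(v)-\Phi^{p'}(v)\|_2\le\tfrac34\bigl(\bar\sigma^+\,d(z,z')+\bar\sigma^-\,d(1-z,1-z')\bigr).
\]
\end{Theorem}
\begin{Proof}
By continuity we may assume that $p$ and $p'$ have full support. We integrate Lemma~\ref{lem_local} along
$p+\theta h$, $0\le\theta\le1$, where $h=p'-p$. On this segment $\sigma^\pm\le\bar\sigma^\pm$. With $\lambda_b=z_b'/z_b$ we
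have
\[
r_b^+=\frac{\lambda_b-1}{1+\theta(\lambda_b-1)},
\]
which is increasing in $\lambda_b$ and has integral $\ln\lambda_b$. Hence $\int_0^1\omega^+\,d\theta=d(z,z')$. In the same
way $\int_0^1\omega^-\,d\theta=d(1-z,1-z')$.
\end{Proof}

\begin{Corollary}
\label{cor_euclid}
Let $v$ be a $(j,k)$ simple game, and let $p$ have intermediate rate $\alpha$ and $p_1,p_j\ge\delta>0$. Then
\[
\|\Phi^p(v)-\Sh(\tilde v)\|_2
\le\frac34\Bigl(\sigma^+\ln\Bigl(1+\frac\alpha{p_j}\Bigr)+\sigma^-\ln\Bigl(1+\frac\alpha{p_1}\Bigr)\Bigr)
\le\frac{3\alpha}{2\delta^{3/2}}.
\]
\end{Corollary}
\begin{Proof}
Apply Theorem~\ref{thm_euclid} with $p'=(p_1+\alpha,0,\dots,0,p_j)$. Here $z'$ is constant, and
$\Phi^{p'}(v)=\Sh(\tilde v)$ by Theorem~\ref{thm_main}.
\end{Proof}

For fixed $\delta$, the total power of any $m$ players therefore changes by $O(\alpha\sqrt m)$. An intermediate rate
$\alpha=o(n^{-1/2})$ is negligible in the $\ell^1$-norm for all $(j,k)$ simple games, and Example~\ref{ex_chambers}
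shows that $n^{-1/2}$ is the exact order of the threshold.

It remains to see that Theorem~\ref{thm_euclid} has the right shape. If $p+\varepsilon h$ is a distribution for small
$\varepsilon>0$, we put
\[
\Lambda_s(p,h)=\limsup_{\varepsilon\downarrow0}\ \sup_v\ \frac{\|\Phi^{p+\varepsilon h}(v)-\Phi^p(v)\|_s}{\varepsilon},
\]
where $v$ ranges over the $(j,k)$ simple games for all $k$ and all $n$.

\begin{Theorem}
\label{thm_lower}
For $p_1,p_j>0$ and every such direction $h$,
\[
\frac1{\sqrt{2\pi}}\max\{\sigma^+\omega^+,\sigma^-\omega^-\}\le\Lambda_2(p,h)\le\frac34\,(\sigma^+\omega^++\sigma^-\omega^-).
\]
If $1\le s<2$, then $\Lambda_s(p,h)=\infty$ unless $\omega^+=\omega^-=0$.
\end{Theorem}
\begin{Proof}
The upper bound follows from Theorem~\ref{thm_euclid}, since the two projective distances are
$\varepsilon\omega^\pm+O(\varepsilon^2)$.

For the lower bound choose $b$ and $c$ such that $r_b^+$ is maximal and $r_c^+$ is minimal. Fix $0<t<1$ and take the
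games of Lemma~\ref{lem_test} with $\beta=tz_b$ and $\gamma=tz_c$. Under $p$ we have $t_B=t_C=t$, so the power of each
member of $A$ tends to $0$ as $M\to\infty$. Under $p+\varepsilon h$, for small $\varepsilon$, we have
\[
t_B=\frac t{1+\varepsilon r_b^+}\le t_C=\frac t{1+\varepsilon r_c^+}<1.
\]
So the power of each member of $A$ tends to $\bigl(\varepsilon\,\omega^+tz_2G'(tz_2)+o(\varepsilon)\bigr)/m$. We keep only
the $m$ coordinates in $A$, let $\varepsilon\to0$, and then let $t\to1$. This gives
\[
\Lambda_s(p,h)\ge m^{1/s-1}\,\omega^+z_2\,G'(z_2)\qquad\text{for all }1\le\kappa\le m.
\]
Now $G'(w)=m\binom{m-1}{\kappa-1}w^{\kappa-1}(1-w)^{m-\kappa}$. For $\kappa=\lceil mz_2\rceil$ and $m\to\infty$,
Stirling's formula gives $G'(z_2)\sim\sqrt{m/(2\pi z_2(1-z_2))}$. As $1-z_2=p_1$, we arrive at
\[
\Lambda_s(p,h)\ge(1-o(1))\,m^{1/s-1/2}\,\frac{\sigma^+\omega^+}{\sqrt{2\pi}}.
\]
Reversing the orders of both $J$ and $K$ preserves the index and exchanges $(\sigma^+,\omega^+)$ with
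$(\sigma^-,\omega^-)$. Both claims follow.
\end{Proof}

The two bounds on $\Lambda_2$ differ by a factor of at most $\frac32\sqrt{2\pi}<4$. For $j\ge3$ the direction
$h=(-1,1,0,\dots,0)$ has $\omega^+>0$, so the $\ell^s$-estimate with $s<2$ fails at every $p$ with $p_1,p_j>0$.

\section{The non-monotonic case}
\label{sec_general}

We return to the measure $\varphi$ of \cite{kurz}, which is defined for all $(j,k)$ games. Without monotonicity it
depends on $p$ already for $j=k=2$. Nevertheless the power of a single player has no sharp thresholds.

\begin{Theorem}
\label{thm_general}
Let $p,p'$ be distributions on $J$ with full support. For every $(j,k)$ game $v$, on any number of players, and
every player $i$,
\[
|\varphi^{p}_i(v)-\varphi^{p'}_i(v)|\le1-e^{-d(p,p')}.
\]
\end{Theorem}
\begin{Proof}
Let $a\in J\cup\{*\}$, and let $w\in\mathbb R_{\ge0}^J$ satisfy $\sum_bw_b\le1$. Let $H_a(w)$ be the expectation of
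$u(\xi)$, where $\xi_i=a$ and each other entry independently equals $b\in J$ with probability $w_b$ and equals $*$
otherwise. Revealing votes does not increase $u$. Hence $0\le H_a\le H_*\le1$, and $H_a$ is weakly decreasing in
every coordinate of $w$. Put $I_a(p)=\int_0^1H_a(tp)\,dt$. Conditioning on the calling time and the vote of $i$ gives
\[
\varphi_i^p(v)=I_*(p)-\sum_{a\in J}p_aI_a(p).
\]
Let $\lambda=\max_ap_a'/p_a\ge1$ and $\mu=\min_ap_a'/p_a\le1$. Since $p'\le\lambda p$,
\[
I_a(p')\ge\int_0^{1/\lambda}H_a(t\lambda p)\,dt=\frac{I_a(p)}\lambda.
\]
Exchanging $p$ and $p'$ gives $I_a(p)\ge\mu I_a(p')$. Using $p_a-p_a'/\lambda\ge0$ and $I_a\le I_*\le1$ we conclude
\begin{align*}
\varphi_i^{p'}(v)-\varphi_i^p(v)
&\le I_*(p')-I_*(p)+\sum_{a\in J}\Bigl(p_a-\frac{p_a'}\lambda\Bigr)I_a(p)\\
&\le I_*(p')-\frac{I_*(p)}\lambda\ \le\ \Bigl(1-\frac\mu\lambda\Bigr)I_*(p')\ \le\ 1-e^{-d(p,p')}.
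\end{align*}
The opposite inequality follows by symmetry.
\end{Proof}

\begin{Example}
Let $j=k=2$ and $0<\beta<p_2<p_2'<1$. Partition the players into sets $A$ and $B$ with $|A|=m$ and $|B|=M$. Let
\[
v(x)=\#\{l\in A:x_l=2\}+\one\bigl\{\#\{l\in B:x_l=2\}\ge\beta M\bigr\}\pmod 2.
\]
The outcome is fixed exactly when all members of $A$ have been called and the indicator is determined. Under $p$
the time at which the latter happens tends to $\beta/p_2$ in probability as $M\to\infty$. So the total power of $A$
tends to $1-(\beta/p_2)^m$, and likewise for $p'$. Letting $\beta\uparrow p_2$, the difference
$\varphi_i^{p'}-\varphi_i^p$ comes arbitrarily close to
\[
\frac{1-(p_2/p_2')^m}m\qquad\text{for all }i\in A.
\]

First take $m=1$, fix $d=d(p,p')>0$, and let $p_2\to0$. Then $p_2/p_2'\to e^{-d}$. So for no value of $d$ can the
bound of Theorem~\ref{thm_general} be replaced by a smaller number.

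Next fix $p$ and take $p_2'=(1+\varepsilon)p_2$ and $m=\lceil1/\varepsilon\rceil$. Then $(p_2/p_2')^m\le\frac12$, so
\[
\sup_v\|\varphi^{p'}(v)-\varphi^p(v)\|_s\ge\tfrac12\,m^{1/s-1}.
\]
The right-hand side is of order $\varepsilon^{1-1/s}$. Without monotonicity there is thus no Lipschitz estimate,
uniform in $n$, in any $\ell^s$-norm with $s<\infty$.
\end{Example}

\section{Conclusion}
\label{sec_conclusion}

Outside the class of binary simple games, roll-call power depends on the distribution of the votes, but this
dependence has bounds that do not grow with the size of the assembly. For monotonic games and anonymous votes, the
classical Shapley-Shubik index predicts the power of each player up to the intermediate rate. For i.i.d.\ votes
away from the boundary, the power vector is uniformly Lipschitz in the Euclidean norm if the game is monotonic, and
in general only in the maximum norm.

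We leave three questions open. What is the exact value of $\Lambda_2(p,h)$? Does Corollary~\ref{cor_euclid} have an
analogue for anonymous votes that are not independent? Finally, in the setting of Theorem~\ref{thm_main}, does the
total power of a coalition change by at most the probability that one of its members casts an intermediate vote?

\end{document}
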